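# A SHORT PROOF OF METRIC REGULARITY FOR GENERALIZED EQUATIONS GOVERNED BY COMPOSITE MULTIFUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Tron and Han showed that the epigraphical mapping of a composition $T(T_1(x),T_2(x,p))$ is metrically regular uniformly in $p$, and that the composition is semiregular at the reference parameter. The components are assumed to have closed graphs and to satisfy regularity and Lipschitz-like conditions whose four moduli have product less than one, and the initial and intermediate spaces are complete. We prove this theorem from the definitions, with the same metric and modulus, by one induction and one geometric series. The simplification comes from measuring the error of a Lyusternik-type iteration in an intermediate space, where it is automatically small near the reference point. The three lower semicontinuity assumptions of the original theorem are not needed. Under additional conditions on the dependence on $p$, and local composition stability where required, we also derive the stability of the solution mappings.

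**Key words:** *generalized equation, composite set-valued mapping, metric regularity, semiregularity, Lipschitz-likeness, Lyusternik iteration*

**Mathematics Subject Classification:** *49J52, 49J53, 90C30*

## 1 Introduction

Many constraint systems and optimality conditions can be written as a *generalized equation* of the composite form

$$z\in H_p(x):=T(T_1(x),T_2(x,p)),$$

where $T_1,T_2,T$ are set-valued mappings and $p$ is a parameter. One wants to bound the distance from a point to the solution set by a multiple of the amount by which that point violates the inclusion. A bound of this kind is called *metric regularity*.

The classical way to obtain such bounds is the method of successive corrections of Lyusternik [11] and Graves [9]. Its relation to Nadler's fixed point theorem [12] was developed by Dontchev, Hager [5], Arutyunov [1], Ioffe [10] and Dontchev, Frankowska [4]. For sums of set-valued mappings, Ngai, Tron, Théra [13] studied metric regularity and Cibulka, Fabian, Kruger [3] studied semiregularity.

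For compositions without a parameter, Durea and Strugariu proved linear openness by Ekeland's principle in Banach spaces [7] and by iteration in metric spaces [8]. Bianchi, Kassay, Pini [2] approached it through Nadler's theorem and Lim's lemma. Durea, Huynh, Nguyen, Strugariu [6] proved metric regularity of the associated epigraphical mapping by applying an error bound to a lower semicontinuous envelope. Tron and Han [15, Theorem 3.6] obtained the parametric theorem. Their proof combines a slope characterization of uniform regularity with a lemma on epi-semicontinuity.

The aim of this paper is to give a short, self-contained proof of that theorem (Theorem 3.1 below). We keep its completeness, closedness, regularity and Lipschitz-like assumptions. We drop its lower semicontinuity assumptions and, as in [6, 8], allow the target to be any metric space.

The closest earlier argument is that of [8, Theorem 3.2], and we correct the three unknowns $y_1\in T_1(x)$, $x$ and $y_2\in T_2(x,p)$ in the same order. The weighted metric comes from [6]. Bounding the steps by a strict geometric majorant is a familiar device from local versions of Nadler's theorem, such as the one in [5]. Our change is to control the iteration by

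$$d\big(y_1,\{v:z\in T(v,y_2)\}\big)\qquad\text{instead of}\qquad d(z,T(y_1,y_2)).$$

The second quantity can stay large arbitrarily close to the reference point, whereas the first is always small there. The iteration can therefore start at every nearby admissible triple, and it yields the uniform regularity estimate directly. No auxiliary lemma, variational principle, fixed point theorem or equivalence between openness and regularity is used.

Section 2 fixes the notation. Section 3 contains the proof and compares it with the earlier ones. Section 4 derives the stability of the implicit set-valued mappings.

## 2 Preliminaries

All metrics are denoted by $d$, and $B(x,r)$ is the open ball. We put $d(x,A)=\inf_{a\in A}d(x,a)$, with $d(x,\emptyset)=+\infty$. Thus $d(x,A)<s$ holds exactly when $d(x,a)<s$ for some $a\in A$.

In the next two definitions, $X,Y$ are metric spaces, $P$ is a topological space, $F:X\times P\rightrightarrows Y$, $F_p:=F(\cdot,p)$ and $\bar y\in F(\bar x,\bar p)$. The versions without a parameter are obtained when $P$ is a singleton.

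**Definition 2.1.** $F$ is *metrically regular* around $((\bar x,\bar p),\bar y)$ with respect to $x$, uniformly in $p$, with modulus $\tau>0$ if

$$d(x,F_p^{-1}(y))\le\tau\, d(y,F_p(x))\quad\text{for all }(x,p,y)\text{ near }(\bar x,\bar p,\bar y).$$

**Definition 2.2.** $F$ is *Lipschitz-like* around $((\bar x,\bar p),\bar y)$ with respect to $x$, uniformly in $p$, with modulus $\tau>0$ if

$$d(y,F_p(x'))\le\tau\, d(x,x')$$

for all $x,x'$ near $\bar x$, $p$ near $\bar p$ and $y\in F_p(x)$ near $\bar y$. If this is required only for $x'=\bar x$, we say *calm* instead.

This is the metric-space reading, used in [6, 8], of the inclusion $F_p(x)\cap V\subset F_p(x')+\tau d(x,x')\overline B_Y$ written in [15]. In a normed space the inclusion implies the inequality with the same modulus, and the inequality implies the inclusion with any larger modulus.

**Definition 2.3.** $F:X\rightrightarrows Y$ is *metrically semiregular* at $(\bar x,\bar y)\in\operatorname{gph}F$ with modulus $\tau>0$ if $d(\bar x,F^{-1}(y))\le\tau\, d(y,\bar y)$ for all $y$ near $\bar y$.

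From now on, $X,Y_1,Y_2,Z$ are metric spaces and

$$T_1:X\rightrightarrows Y_1,\qquad T_2:X\times P\rightrightarrows Y_2,\qquad T:Y_1\times Y_2\rightrightarrows Z.$$

We write $T_{y_2}^{-1}(z)=\{y_1:z\in T(y_1,y_2)\}$, and we denote points of $W:=X\times Y_1\times Y_2$ by $w=(x,y_1,y_2)$. The set of *admissible* triples is

$$D_p:=\{w\in W: y_1\in T_1(x),\ y_2\in T_2(x,p)\}.$$

The composition and its *epigraphical mapping* are

$$H_p(x):=\bigcup_{(y_1,y_2)\in T_1(x)\times T_2(x,p)}T(y_1,y_2),\qquad 
\mathcal E_H^p(w):=\begin{cases}T(y_1,y_2)&\text{if }w\in D_p,\\ \emptyset&\text{otherwise.}\end{cases}$$

Their solution mappings are $\mathbb S_H(z,p):=H_p^{-1}(z)$ and $\mathbb S_{\mathcal E_H}(z,p):=(\mathcal E_H^p)^{-1}(z)$. With $m,l>0$ as in Theorem 3.1, the space $W$ carries the metric

$$d(w,w')=\max\{d(x,x'),\ m\,d(y_1,y_1'),\ l^{-1}d(y_2,y_2')\}.\tag{2.1}$$

Balls in $W$ are products of balls. Since $\mathbb S_H(z,p)$ is the projection of $\mathbb S_{\mathcal E_H}(z,p)$ onto $X$,

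$$d(x,\mathbb S_H(z,p))\le d(w,\mathbb S_{\mathcal E_H}(z,p)).\tag{2.2}$$

## 3 Regularity of the Epigraphical Mapping and of the Composition

The following statement contains [15, Theorem 3.6].

**Theorem 3.1.** *Let $X,Y_1,Y_2$ be complete metric spaces, $Z$ a metric space and $P$ a topological space. Let $\bar w=(\bar x,\bar y_1,\bar y_2)\in\mathbb S_{\mathcal E_H}(\bar z,\bar p)$. Assume that $T_1$, $T$ and, for $p$ near $\bar p$, $T_2(\cdot,p)$ have closed graphs, and that:*

(i) *around $(\bar x,\bar y_1)$, $T_1$ is metrically regular with modulus $m>0$;*

(ii) *around $((\bar x,\bar p),\bar y_2)$, $T_2$ is Lipschitz-like with respect to $x$, uniformly in $p$, with modulus $l>0$;*

(iii) *around $((\bar y_1,\bar y_2),\bar z)$, $T$ is metrically regular with respect to $y_1$, uniformly in $y_2$, with modulus $\lambda>0$;*

(iv) *around the same point, $T$ is Lipschitz-like with respect to $y_2$, uniformly in $y_1$, with modulus $\gamma>0$;*

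(v) *$q:=m\lambda l\gamma<1$.*

*Put $\kappa:=m\lambda/(1-q)$ and give $W$ the metric (2.1). Then:*

(a) *$\mathcal E_H^p$ is metrically regular around $((\bar w,\bar p),\bar z)$ with respect to $w$, uniformly in $p$, with modulus $\kappa$;*

(b) *$H_{\bar p}$ is metrically semiregular at $(\bar x,\bar z)$ with modulus $\kappa$.*

*Proof.* • *Part (a).* By the assumptions, there are $r>0$ and a neighborhood $N$ of $\bar p$ such that, for all $p\in N$, $w,w'\in B(\bar w,r)$ and $z\in B(\bar z,r/(m\lambda))$, the graph of $T_2(\cdot,p)$ is closed and

$$d(x,T_1^{-1}(y_1))\le m\,d(y_1,T_1(x)),\tag{3.1}$$

$$d(y_2,T_2(x',p))\le l\,d(x,x')\quad\text{if }y_2\in T_2(x,p),\tag{3.2}$$

$$d(y_1,T_{y_2}^{-1}(z))\le\lambda\,d(z,T(y_1,y_2)),\tag{3.3}$$

$$d(z,T(y_1,y_2'))\le\gamma\,d(y_2,y_2')\quad\text{if }z\in T(y_1,y_2).\tag{3.4}$$

Fix $p\in N$ and a pair $(w,z)$ in the neighborhood of $(\bar w,\bar z)$ defined by

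$$2d(w,\bar w)+m\lambda\,d(z,\bar z)<(1-q)r.\tag{3.5}$$

We may assume $w\in D_p$, since otherwise $d(z,\mathcal E_H^p(w))=+\infty$. Define $\rho$ on $W$ by

$$\rho(u,a,b):=m\,d(a,T_b^{-1}(z)).$$

By (3.3), $\rho(w)\le m\lambda\,d(z,\mathcal E_H^p(w))$. It therefore suffices to prove

$$d(w,\mathbb S_{\mathcal E_H}(z,p))\le\frac{\rho(w)}{1-q}.\tag{3.6}$$

*The initial error is small.* Use the triangle inequality, then (3.3) at $(\bar y_1,y_2)$, and then (3.4) with $\bar z\in T(\bar y_1,\bar y_2)$:

$$\begin{aligned}\rho(w)&\le m\,d(y_1,\bar y_1)+m\lambda\,d(z,T(\bar y_1,y_2))\\
&\le m\,d(y_1,\bar y_1)+m\lambda\big(d(z,\bar z)+\gamma\,d(y_2,\bar y_2)\big)\\
&\le(1+q)\,d(w,\bar w)+m\lambda\,d(z,\bar z).\end{aligned}$$

By (3.5), there are numbers $t$ with

$$\rho(w)<t<(1-q)\big(r-d(w,\bar w)\big).\tag{3.7}$$

Fix any of them.

*The iteration.* Starting from $w_0=w$, we construct $w_n=(x_n,a_n,b_n)\in D_p$ such that

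$$\rho(w_n)<q^nt,\qquad d(w_n,w_{n+1})<q^nt,\qquad z\in T(a_{n+1},b_n).\tag{3.8}$$

Suppose that $w_0,\dots,w_n$ have been found. By (3.7),

$$d(w_n,\bar w)+q^nt\le d(w,\bar w)+(1+q+\dots+q^n)t<r.$$

Hence $B(w_n,q^nt)\subset B(\bar w,r)$, so (3.1)–(3.4) apply to the points chosen in the following three steps.

1. Since $\rho(w_n)<q^nt$, there is $a_{n+1}$ with $z\in T(a_{n+1},b_n)$ and $m\,d(a_n,a_{n+1})<q^nt$.
2. Since $a_n\in T_1(x_n)$, (3.1) gives $d(x_n,T_1^{-1}(a_{n+1}))\le m\,d(a_n,a_{n+1})<q^nt$. Choose $x_{n+1}\in T_1^{-1}(a_{n+1})$ with $d(x_n,x_{n+1})<q^nt$.
3. Since $b_n\in T_2(x_n,p)$, (3.2) gives $d(b_n,T_2(x_{n+1},p))<lq^nt$. Choose $b_{n+1}\in T_2(x_{n+1},p)$ with $d(b_n,b_{n+1})<lq^nt$.

Then $w_{n+1}\in D_p$ and $d(w_n,w_{n+1})<q^nt$. By (3.3) and (3.4),

$$\rho(w_{n+1})\le m\lambda\,d(z,T(a_{n+1},b_{n+1}))\le m\lambda\gamma\,d(b_n,b_{n+1})<q^{n+1}t,$$

which completes the induction.

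*The limit.* By (3.8) and completeness, $w_n$ converges to a point $w^*=(x^*,a^*,b^*)$ with $d(w,w^*)\le t/(1-q)$. The three graphs are closed, so $w^*\in D_p$ and $z\in T(a^*,b^*)$. Thus $w^*\in\mathbb S_{\mathcal E_H}(z,p)$. Letting $t\downarrow\rho(w)$ gives (3.6).

• *Part (b).* For $z$ near $\bar z$, (2.2) and part (a) give

$$d(\bar x,H_{\bar p}^{-1}(z))\le d(\bar w,\mathbb S_{\mathcal E_H}(z,\bar p))\le\kappa\,d(z,T(\bar y_1,\bar y_2))\le\kappa\,d(z,\bar z).\qquad\square$$

**Remark 3.2.** (i) The error in $Z$ need not be small near the reference point. On the real line, the mapping $T(y_1,y_2)=\{z:|z|\le y_1\}\cup\{1\}$ has closed graph and satisfies (iii) and (iv) at the origin, with $\lambda=1$ and any $\gamma>0$. Yet $d(0,T(y_1,y_2))=1$ for every $y_1<0$. An argument that requires a small error in $Z$ must treat such points separately. The usual treatment first produces a solution close to $\bar w$ for every nearby $p$, which calls for semicontinuity in $p$. Working with $\rho$ removes this step.

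(ii) In [15], $T$, $T_1$ and $T_2(\bar x,\cdot)$ are assumed lower semicontinuous at the reference point. None of these assumptions was used. If the third one holds, then $d(\bar w,D_p)\to0$ as $p\to\bar p$. In that case (3.6) and (3.7) also show that $\mathbb S_{\mathcal E_H}(z,p)\neq\emptyset$ for all $(z,p)$ near $(\bar z,\bar p)$.

(iii) The set (3.5) is open, so passing to the lower limit in (a) gives

$$d(w,\mathbb S_{\mathcal E_H}(z,p))\le\kappa\liminf_{w'\to w}d(z,\mathcal E_H^p(w')).$$

This is the envelope form of the estimate used in [6, 15].

**Remark 3.3.** The proofs in [2, 6, 7, 15] rest on a fixed point theorem, on Ekeland's principle, or on criteria derived from that principle. The proof of [8, Theorem 3.2] is elementary, so it is the natural one for comparison. In the arXiv version, it begins with an implicit multifunction lemma and imposes nine inequalities on the radius. It then builds four sequences, enlarges the contraction factor to absorb the errors of selection, and treats finite termination separately. Its conclusion is linear openness without a parameter, from which a uniform estimate such as (a) would still have to be deduced. The proof above uses the single condition (3.5), selects no points in $Z$, keeps the factor $q$, has no termination case, and ends with (a) itself.

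Taking $T(y_1,y_2)=\{y_1+y_2\}$, for which $\lambda=\gamma=1$, gives the semiregularity of sums in Banach spaces (compare [3]).

**Corollary 3.4.** *Let $X$ be a complete metric space, $Y$ a Banach space, and let $T_1,T_2:X\rightrightarrows Y$ have closed graphs. Suppose that $T_1$ is metrically regular around $(\bar x,\bar y_1)$ with modulus $m$, that $T_2$ is Lipschitz-like around $(\bar x,\bar y_2)$ with modulus $l$, and that $ml<1$. Then $T_1+T_2$ is metrically semiregular at $(\bar x,\bar y_1+\bar y_2)$ with modulus $m/(1-ml)$.*

## 4 Stability of the Solution Mappings

In this section $P$ is a metric space and $Z\times P$ carries the maximum metric. The deductions follow the ideas of [15, Section 4], arranged so that they all come from one lemma.

### 4.1 The solution mapping of the epigraphical equation

**Lemma 4.1.** *Under the assumptions of Theorem 3.1, let $\theta>0$. Every sufficiently small $\delta>0$ has the following property. If $z,z'\in B(\bar z,\delta)$, $p,p'\in B(\bar p,\delta)$, $w\in\mathbb S_{\mathcal E_H}(z,p)\cap B(\bar w,\delta)$ and*

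$$d(y_2,T_2(x,p'))\le\theta\,d(p,p'),\tag{4.1}$$

*then*

$$d(x,\mathbb S_H(z',p'))\le\kappa\,d(z,z')+\kappa\gamma\theta\,d(p,p'),\tag{4.2}$$

$$d(w,\mathbb S_{\mathcal E_H}(z',p'))\le\kappa\,d(z,z')+\theta(\kappa\gamma+l^{-1})\,d(p,p').\tag{4.3}$$

*Proof.* Take $r$ and $N$ from the proof of Theorem 3.1. Let $\delta$ be so small that $B(\bar p,\delta)\subset N$ and $(2+4\theta/l+m\lambda)\delta<(1-q)r$.

Given $s$ with $\theta d(p,p')<s<2\theta\delta$, choose $y_2'\in T_2(x,p')$ with $d(y_2,y_2')<s$. Then $w':=(x,y_1,y_2')\in D_{p'}$, $d(w,w')<s/l$, and $(w',z')$ satisfies (3.5). By the estimate proved for part (a), and by (3.4),

$$d(w',\mathbb S_{\mathcal E_H}(z',p'))\le\kappa\,d(z',T(y_1,y_2'))\le\kappa\big(d(z,z')+\gamma s\big).$$

Apply (2.2) for (4.2) and the triangle inequality for (4.3), and let $s\downarrow\theta d(p,p')$. $\square$

**Theorem 4.2.** *In addition to the assumptions of Theorem 3.1, let $T_2$ be Lipschitz-like (respectively, calm) around $((\bar x,\bar p),\bar y_2)$ with respect to $p$, uniformly in $x$, with modulus $\theta>0$. Then $\mathbb S_{\mathcal E_H}$ is Lipschitz-like (respectively, calm) around $((\bar z,\bar p),\bar w)$ with modulus $\kappa+\theta(\kappa\gamma+l^{-1})$.*

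*Proof.* For small $\delta$, the Lipschitz-like assumption gives (4.1) for all the points considered in Lemma 4.1, and calmness gives it when $p'=\bar p$. Apply (4.3), taking $(z',p')=(\bar z,\bar p)$ in the second case. $\square$

**Remark 4.3.** Theorems 4.1 and 4.2 of [15] state this modulus with $1$ in place of $l^{-1}$. For $l\ge1$ their value follows from ours. For $l<1$ the change is necessary with the metrics used here. Indeed, let all the spaces be $\mathbb R$, let the reference points be $0$, and put

$$T_1(x)=\{x/m\},\qquad T_2(x,p)=\{lx+\theta p\},\qquad T(y_1,y_2)=\{y_1/\lambda-\gamma y_2\}.$$

The only point of $\mathbb S_{\mathcal E_H}(z,p)$ satisfies $x=my_1=\kappa(z+\gamma\theta p)$ and $y_2/l=x+\theta p/l$. Taking $z=p$ shows that the modulus in Theorem 4.2 is attained. Taking $p=0$ shows the same for Theorem 3.1.

### 4.2 The solution mapping of the composite equation

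We need two more notions, which go back to [8] and [14], respectively.

**Definition 4.4.** The pair $((T_1,T_2),T)$ is *locally composition-stable* around $((\bar x,\bar p),(\bar y_1,\bar y_2),\bar z)$ if for each $\varepsilon>0$ there is $\eta>0$ with the following property. Whenever $x\in B(\bar x,\eta)$, $p\in B(\bar p,\eta)$ and $z\in H_p(x)\cap B(\bar z,\eta)$, there are $y_i\in B(\bar y_i,\varepsilon)$, $i=1,2$, with $(x,y_1,y_2)\in\mathbb S_{\mathcal E_H}(z,p)$.

The mapping $\mathbb S_H(\bar z,\cdot)$ is *Robinson metrically regular* around $(\bar x,\bar p)$ with modulus $\tau$ if $d(x,\mathbb S_H(\bar z,p))\le\tau\,d(\bar z,H_p(x))$ for all $(x,p)$ near $(\bar x,\bar p)$.

For a normed space $Z$ and $\bar z=0$, the next result recovers [15, Theorem 4.6]. The two cases in its proof are those of [6, Proposition 3.5] and [15, Proposition 4.5].

**Theorem 4.5.** *In addition to the assumptions of Theorem 3.1, let $T_2$ be Lipschitz-like around $((\bar x,\bar p),\bar y_2)$ with respect to $p$, uniformly in $x$, with modulus $\theta>0$. Let $((T_1,T_2),T)$ be locally composition-stable around $((\bar x,\bar p),(\bar y_1,\bar y_2),\bar z)$. Then $\mathbb S_H(\bar z,\cdot)$ is Lipschitz-like around $(\bar p,\bar x)$ with modulus $\kappa\gamma\theta$, and Robinson metrically regular around $(\bar x,\bar p)$ with modulus $\kappa$.*

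*Proof.* • Take $\delta$ as in Lemma 4.1, small enough for (4.1) to hold automatically. By composition stability, there is $\eta\in(0,\delta]$ such that, whenever $x,z,p$ lie in the $\eta$-balls about $\bar x,\bar z,\bar p$ and $x\in\mathbb S_H(z,p)$, the point $x$ is the first coordinate of some $w\in\mathbb S_{\mathcal E_H}(z,p)\cap B(\bar w,\delta)$. Hence (4.2) holds for all such $x,z,p$ and all $z'\in B(\bar z,\eta)$, $p'\in B(\bar p,\eta)$. The choice $z=z'=\bar z$ gives the first assertion.

• Now let $x\in B(\bar x,\eta)$ and $p\in B(\bar p,\eta)$ satisfy $d(x,\bar x)+\kappa\gamma\theta\,d(p,\bar p)<\kappa\eta$, and let $z\in H_p(x)$. If $d(z,\bar z)<\eta$, then (4.2) with $(z',p')=(\bar z,p)$ gives $d(x,\mathbb S_H(\bar z,p))\le\kappa\,d(z,\bar z)$. Otherwise, (4.2) applied to $\bar x\in\mathbb S_H(\bar z,\bar p)$ gives

$$d(x,\mathbb S_H(\bar z,p))\le d(x,\bar x)+\kappa\gamma\theta\,d(p,\bar p)<\kappa\eta\le\kappa\,d(z,\bar z).$$

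Taking the infimum over $z\in H_p(x)$ proves the second assertion. $\square$

## 5 Conclusions

When its error is measured in $Y_1$, the iteration of Durea and Strugariu proves the parametric theorem of Tron and Han directly. The proof uses only completeness, closed graphs, the four inequalities (3.1)–(3.4) and the condition $m\lambda l\gamma<1$. It gives the modulus $m\lambda/(1-m\lambda l\gamma)$, which cannot be improved in general, on the explicit neighborhood (3.5). Under the additional assumptions of Section 4, the stability of both solution mappings follows from a single application of this estimate.
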